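# Emergence of the arrow of time in unknown random Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy production governs how quickly an observer who knows a Markov model can tell a trajectory from its time reverse. We ask how long this takes when the observer knows only the ensemble from which the model was drawn. Consider the lognormal $\epsilon$–$\gamma$ ensemble of Mosam and De Giuli, with $N\to\infty$ states. For fixed $\epsilon$ and $\gamma>-1$, we prove that the direction of time emerges after order $N^{5/3}$ steps, and we find the limiting accuracy exactly. In this regime the entropy production can already be measured in $N^{1+\delta}$ steps. The direction is easiest to read at $\gamma=0$, although dissipation is largest at $\gamma=1$. On the predicted critical locus $\epsilon=1/(2\log N)$, for $\gamma>-7/24$ and a uniform initial state, the scale drops to $N^{17/24}(\log N)^{1/6}$ and the evidence obeys a Poisson law. At both thresholds the same parameter-free rule is asymptotically optimal: choose the direction in which repeated transitions lead toward the more visited states.

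---

Irreversibility has a standard operational meaning. An observer is shown a recording, played forward or backward, and must say which. For a stationary Markov process the mean log-odds grow at the entropy production rate $\Sigma$. This underlies measures of the length of time's arrow [3], bounds on decision times [4], and classifiers trained to recognize the arrow [5,6]. In those settings the dynamics is known, or is learned from examples whose direction is known.

In a different line of work, Mosam and De Giuli [1], extending [2], treat the transition matrix itself as random. Their ensemble has a parameter $\epsilon$ for heterogeneity and a parameter $\gamma$ for the correlation of forward and backward rates. They predict a critical locus $\epsilon_c\simeq1/(2\log N)$, find $\Sigma\approx(1+\gamma)/2\epsilon$ above it, and use the ensemble as a null model in which each experimental subject has their own matrix.

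This raises a question. Given one recording of a new subject, can we tell which way it is being played? Detecting currents does not suffice, since the reversed recording has currents too. One must decide whether the dynamics or its reverse is the more plausible member of the ensemble.

The closest earlier results concern exact symmetry. Sabot's time-reversal lemma [7] implies that for independent, identically distributed gamma weights the reversed chain has the same distribution as the original. No stationary record then reveals the direction, although $\Sigma>0$. Poudevigne [8] showed, under conditions on the graph, that a related property characterizes these Dirichlet environments. To our knowledge, the record length needed when the symmetry fails has not been studied. Here we determine it for the $\epsilon$–$\gamma$ ensemble, including the constant, both at fixed parameters and in a region around the critical locus.

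The plan is as follows. Section IA poses the problem. Sections IB and IC treat fixed parameters, and ID treats criticality. Section II draws consequences for inference. The longer proofs are in the appendices.

## I. THEORY

### A. Unknown Markovian systems

Let $X_{ab}$ be the weight of the step $a\to b$. In the notation of [1] it is $Q_{ba}/\langle Q\rangle$. Each weight is lognormal with mean 1, and its logarithm has variance $1/2\epsilon$. For $a\ne b$, $\log X_{ab}$ and $\log X_{ba}$ are jointly Gaussian with correlation $-\gamma$. Different unordered pairs and diagonal entries are independent. The transition probabilities are
$$P_{ab}=\frac{X_{ab}}{NS_a},\qquad S_a=\frac1N\sum_bX_{ab},$$
and $\pi$ is the stationary distribution. With $w=e^{1/2\epsilon}$ and $z=e^{-\gamma/2\epsilon}$,
$$m_{ij}=\langle X_{12}^iX_{21}^j\rangle=w^{\binom i2+\binom j2}z^{ij}.\tag{1}$$

A *record* is a trajectory $x=(x_0,\dots,x_T)$, and $\bar x$ is its reverse. Let $\mathbb P(x)$ be its probability averaged over the ensemble. A fair coin decides whether the observer sees $x$ or $\bar x$. The observer knows $N,\epsilon,\gamma$ but not $X$. The log-odds and the best possible probability of a correct answer are
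$$\Lambda(x)=\log\frac{\mathbb P(x)}{\mathbb P(\bar x)},\qquad \mathcal A_T=1-\tfrac12\big\langle\min(1,e^{-\Lambda})\big\rangle .\tag{2}$$
Distributions of $\Lambda$ always refer to forward records. Limits are taken as $N\to\infty$, and $o_P$, $O_P$ denote orders in probability.

Let $n_a$ count the visits to $a$ and $n_{ab}$ the steps $a\to b$. The statistic that will matter is
$$F=\sum_{a\ne b}\binom{n_{ab}}2\,(n_b-n_a).\tag{3}$$
It changes sign under reversal. The *sign rule* answers "forward" if $F>0$ and "backward" if $F<0$, and tosses a coin if $F=0$.

### B. Fixed heterogeneity

Define
$$\Delta=(w-1)^2-(z-1)^2=(w-1)^2(1-\tau^2),\tag{4}$$
where $\tau=(z-1)/(w-1)$ is the parameter of the spectral ellipse in [1]. We have $\Delta>0$ whenever $\gamma>-1$.

**Theorem 1.** *Fix $\epsilon>0$ and $-1<\gamma\le1$, and let $x_0$ be either uniform or stationary. If $T/N^{5/3}\to c\in(0,\infty)$, then $\Lambda=\Delta F/N+o_P(1)$ and*
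$$\Lambda\Rightarrow\mathcal N(s/2,\,s),\qquad \mathcal A_T\to\Phi(\sqrt s/2),\qquad s=w\Delta^2c^3,\tag{5}$$
*where $\Phi$ is the standard normal distribution function. The sign rule attains this accuracy. If $T/N^{5/3}\to0$ then $\mathcal A_T\to1/2$, and if $T/N^{5/3}\to\infty$ then $\mathcal A_T\to1$.*

At the threshold only a fraction of order $N^{-1/3}$ of the possible transitions has occurred.

The difficulty in computing $\mathbb P(x)$ is that the normalizations $S_a$ couple the weights. We remove them with holding times, a device familiar from normalized random measures [10]. Attach to each $x_k$ an exponential time $h_k$ of rate $NS_{x_k}$. This gives the continuous-time chain with rates $X_{ab}$. Let $t_a$ be the total time spent at $a$.

Let $\mathbb P'$ be the law with uniform $x_0$, reweighted by $1/S_{x_T}$ and normalized. Under $\mathbb P'$ the density of $(x,h)$ is proportional to $\langle\prod_{a,b}X_{ab}^{n_{ab}}e^{-X_{ab}t_a}\rangle$, which factorizes over pairs. Reversal exchanges $n_{ab}$ with $n_{ba}$ and fixes each $t_a$. The log-odds of the timed record under $\mathbb P'$ are therefore exactly
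$$L=\sum_{a<b}g_{n_{ab}n_{ba}}(t_a,t_b),\qquad g_{ij}(t,t')=\log\frac{\langle X_{12}^iX_{21}^j\,e^{-tX_{12}-t'X_{21}}\rangle}{\langle X_{12}^iX_{21}^j\,e^{-t'X_{12}-tX_{21}}\rangle}.\tag{6}$$

Eq. (6) gives an informal explanation of the exponent. For small arguments, $g_{ij}\approx(w^iz^j-w^jz^i)(t'-t)$. A term linear in the counts $n_{ab}$ telescopes along the trajectory. The first surviving term comes from transitions made twice, and its coefficient is
$$\frac{m_{30}-m_{21}}{m_{20}}-2(m_{20}-m_{11})=\Delta .$$
The left side vanishes for independent gamma weights, in agreement with [7]. There are about $wT^2/2N^2$ repeated transitions, and $n_b-n_a$ has variance about $2T/N$. Thus $\Delta F/N$ has variance about $w\Delta^2T^3/N^5$.

The proof is in Appendix A. It also shows that revealing the holding times replaces $s$ by $2s$ in the limit law and the accuracy.

### C. Fluctuation relation

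The log-ratio $L_N$ of a law to its reversal satisfies
$$\langle f(-L_N)\rangle=\langle e^{-L_N}f(L_N)\rangle .\tag{7}$$
It is well known that for a Gaussian this fixes the variance at twice the mean. We need a version in which the variance might depend on $X$.

We use Janson's criterion [11]: if the means and variances of a sequence converge, and every cumulant above some fixed order tends to zero, then the limit is Gaussian with the limiting mean and variance.

*Lemma:* Let $L_N$ satisfy Eq. (7), and let the laws of $L_N$ and $Z_N$ be at vanishing Lévy distance. Suppose that, uniformly over $X$ in a set of probability tending to 1, the conditional mean of $Z_N$ tends to $\mu$ and each conditional cumulant of order at least 5 tends to 0. Then $L_N\Rightarrow\mathcal N(\mu,2\mu)$.

*Proof:* Let $V_N$ be the conditional variance. By Janson's criterion, applied along subsequences, $(Z_N-\mu)/\sqrt{\max(1,V_N)}$ is conditionally close in law to $\mathcal N(0,\min(1,V_N))$. Eq. (7) gives $\Pr(L_N\le-y)\le e^{-y}$, so $V_N$ is tight.

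Every subsequential limit is therefore $\mu+\sqrt V\,G$, with $G$ standard normal and independent of $V$. Eq. (7) passes to the limit for continuous $f$ of compact support, and hence holds as an identity of measures.

Put $W=e^{V/2-\mu}$. Taking $f=1$ gives $\langle W\rangle=1$. Taking $f(y)=y$ then gives $\langle VW\rangle=2\mu$, that is, $\langle W\log W\rangle=0$. Strict convexity forces $W=1$, so $V=2\mu$. $\square$

### D. Criticality

Now let $\epsilon=\theta/(2\log N)$, so that the critical locus predicted in [1] is $\theta=1$. For $1/2<\theta<3/2$ define
$$\alpha=\theta+\tfrac12,\qquad J=\frac{(2\theta-1)^2}{8\theta},\qquad T_*^3=\frac{2N^{2+J}\sqrt{2\pi\log N/\theta}}{\Gamma(\alpha)\Gamma(2-\alpha)} .\tag{8}$$
Here $1<\alpha<2$ and $0<J<1/3$, so $T_*\ll N$.

**Theorem 2.** *Fix $1/2<\theta<3/2$ and $-\theta(1-J)/3<\gamma\le1$. Let $x_0$ be uniform, and let $T/T_*\to c\in[0,\infty)$. Then*
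$$\Lambda=F\log(2/\alpha)+o_P(1),\qquad F\Rightarrow\xi_+-\xi_-,\tag{9}$$
*where $\xi_+$ and $\xi_-$ are independent Poisson variables with means $c^3$ and $\alpha c^3/2$. Consequently*
$$\mathcal A_T\to\Pr(\xi_+>\xi_-)+\tfrac12\Pr(\xi_+=\xi_-),$$
*and the sign rule attains this accuracy. Moreover, the law of the record is at vanishing total variation distance from its law at $\gamma=0$.*

The limiting accuracy equals $1/2$ at $c=0$ and tends to 1 as $c\to\infty$. At $\theta=1$ the theorem covers $\gamma>-7/24$ and gives
$$T_*=\Big(\frac{32\log N}{\pi}\Big)^{1/6}N^{17/24},\qquad \Lambda=F\log\tfrac43+o_P(1).\tag{10}$$

The evidence now consists of a few events in the interior of the record. In each, a transition is made twice and one of its endpoints is visited a third time. At $\theta=1$, a third visit to the destination multiplies the odds of "forward" by $4/3$, and a third visit to the origin divides them by $4/3$. The proof is in Appendix B.

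## II. APPLICATIONS

### A. Parameter inference

At fixed parameters, the amount of irreversibility can be measured long before its direction. We count coincidences, as in collision tests for distributions [12]:
$$K_+=\sum_{a\ne b}\binom{n_{ab}}2,\qquad K_-=\sum_{a<b}n_{ab}n_{ba}.$$

**Proposition.** *Fix $\epsilon$, $\gamma$ and $\delta>0$. Let $N^{1+\delta}\le T\le N^2$, with $x_0$ uniform or stationary. Then, in probability,*
$$\frac{2N^2K_+}{T^2}\to w,\qquad \frac{2N^2K_-}{T^2}\to z,\qquad \log\frac{K_+}{K_-}-\Sigma\to0 .\tag{11}$$

The proof is in Appendix A5. For $\gamma>-1$ and $N^{1+\delta}\le T\ll N^{5/3}$, one record therefore determines $\epsilon$, $\gamma$ and $\Sigma>0$, while no method orients it better than a coin toss, asymptotically.

In the region of Theorem 2 the order is reversed. A record of length $cT_*$ with large $c$ can be oriented reliably, but it cannot distinguish any two values of $\gamma$ in the stated range.

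### B. Record length

At fixed parameters, Eq. (5) says that accuracy $\mathcal A\in(1/2,1)$ requires
$$T\sim\left[\frac{4\,\Phi^{-1}(\mathcal A)^2}{w(w-1)^4(1-\tau^2)^2}\right]^{1/3}N^{5/3}.\tag{12}$$
For example, at $\epsilon=1/2$ and $\gamma=0$ the chain produces one nat per step, yet 95% accuracy takes about $0.77N^{5/3}$ steps.

At given $\epsilon$, Eq. (12) is smallest at $\gamma=0$. Raising $\gamma$ from 0 to 1 doubles $\Sigma$, but it *lengthens* the required record by the factor $(1-e^{-1/\epsilon})^{-2/3}$.

These limits also bind any classifier trained on independent members of the ensemble, however large the training set. A classifier that orients much shorter records of new subjects must be using structure that the null model lacks, such as currents shared between subjects.

## III. CONCLUSION

We found how long an unknown member of the $\epsilon$–$\gamma$ ensemble must be watched before the direction of time can be read. At fixed parameters with $\gamma>-1$ the scale is $N^{5/3}$, and the required length is not monotone in the entropy production. In the critical region of Theorem 2 the direction appears before most states have been visited, and before $\gamma$ can be inferred. This gives an operational form to the entanglement of heterogeneity and irreversibility proposed in [1].

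The results are asymptotic, and we have not analyzed neural data. Theorem 2 assumes a uniform initial state. At $\theta=1$ its range of $\gamma$ stops just short of the mean values, about $-0.3$ to $-0.4$, reported for human recordings in [1]. More negative $\gamma$, and $\theta$ outside $(1/2,3/2)$, remain open.

## Appendix A: Proofs of Theorem 1 and the Proposition

Here $\epsilon$ and $\gamma$ are fixed and $\lambda=T/N^2$. Until A5 we take $\lambda\sim cN^{-1/3}$. We write $A\prec B$ for $|A|\le N^{o(1)}B$, uniformly in the state indices. Estimates involving $X$ hold on a set of matrices whose probability tends to 1.

### 1. The stationary distribution

Asymptotic uniformity of $\pi$ for independent weights is known [9]. We need correlated pairs, and also the first correction.

All moments of the weights are finite. Rosenthal's inequality and a union bound give $X_{ab}\prec1$ and
$$\frac1N\sum_bX_{ab}^iX_{ba}^j-m_{ij}\prec N^{-1/2}\quad(i+j\le6),\qquad \frac1N\sum_eX_{ae}X_{eb}-1\prec N^{-1/2}\quad(a\ne b).$$
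Hence $P_{ab}\prec1/N$, and $N(P^2)_{ab}-1\prec N^{-1/2}$ for $a\neq b$. It follows that $N\pi_a-1\prec N^{-1/2}$, and that any two rows of $P^2$ differ by $\prec N^{-1/2}$ in $\ell^1$. Iterating this contraction, for every $K$ there is a constant $r$ such that
$$|(P^n)_{ab}/\pi_b-1|\le N^{-K}\qquad(n\ge r).\tag{A1}$$

The uniform and stationary starts thus differ by $o(1)$ in total variation, for every $T$. The same is true of $\mathbb P'$. Indeed, Jensen's inequality bounds the negative moments of $S_a$, so $\langle|1/S_a-1|^4\rangle=O(N^{-2})$ and $\langle\max_a|1/S_a-1|\rangle\to0$. Statements in probability therefore transfer among the three laws.

The stationary flux is $\pi_aP_{ab}=v_aX_{ab}/N^2$, where $v_a=N\pi_a/S_a$ and $v_a-1\prec N^{-1/2}$. Since $m_{ij}=m_{ji}$, for $i+j\le6$ we have
$$\Gamma_a^{ij}:=\frac1N\sum_b\big[(v_aX_{ab})^i(v_bX_{ba})^j-(v_aX_{ab})^j(v_bX_{ba})^i\big]\prec N^{-1/2}.$$
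We claim that
$$\sum_a(N\pi_a-1)\Gamma_a^{20}\to-w\Delta,\qquad \sum_a(v_a-1)\Gamma_a^{20}\to-2w\Delta .\tag{A2}$$

Let $\tilde X$ have entries $X_{ab}-1$, or entries $X_{ab}^2-w$. Terms with four distinct indices vanish in $\langle\operatorname{tr}(\tilde X\tilde X^T)^2\rangle$, so this average is $O(N^3)$ and $\|\tilde X\|\prec N^{3/4}$. The vectors $(v_a-1)$ and $(v_a^2-1)$ have Euclidean norm $\prec1$. Their coordinate averages are $\prec1/N$, by Taylor expansion and $N^{-1}\sum_aS_a-1\prec1/N$.

Write $\simeq$ for equality up to a vector of norm $\prec N^{-1/4}$. Stationarity reads $N\pi_a=N^{-1}\sum_bv_bX_{ba}$, so the preceding bounds give
$$N\pi_a-1\simeq\frac1N\sum_b(X_{ba}-1),\qquad v_a-1\simeq\frac1N\sum_b(X_{ba}-X_{ab}),$$
$$\Gamma_a^{20}\simeq\frac1N\sum_b\big[X_{ab}^2-X_{ba}^2+2w(X_{ba}-X_{ab})\big].$$
Up to $o(1)$, each sum in Eq. (A2) is thus $N^{-2}\sum_{a,b,e}f_{ab}f'_{ae}$, where $f$ and $f'$ are centered functions of one pair of weights. Its variance is $O(1/N)$ and its mean tends to $\langle f_{12}f'_{12}\rangle$.

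For the first sum this limit is $m_{21}-m_{03}+2w(w-z)=-w\Delta$. Antisymmetry of $f'$ doubles it for the second. This proves Eq. (A2).

### 2. Counting repeated transitions

In this subsection we condition on $X$ and use the stationary start. For $i>j$ and $2\le m=i+j\le6$, set
$$D_a^{ij}=\sum_{b\ne a}\left[\binom{n_{ab}}i\binom{n_{ba}}j-\binom{n_{ab}}j\binom{n_{ba}}i\right],\qquad U^{ij}[\eta]=\frac1N\sum_{k=0}^T\eta_kD^{ij}_{x_k}.$$
We take $\eta_k=1$ or $\eta_k=Nh_k$. The mean $\bar\eta_a$ of $\eta_k$ given $x_k=a$ is then $1$ or $1/S_a$. Note that
$$\sum_aD_a^{ij}=0,\qquad U^{20}[1]=-F/N,\qquad U^{ij}[Nh]=\sum_at_aD_a^{ij}.$$

For a set $I$ of $m$ steps, let $\chi_I^{ab}$ indicate that $i$ of them are $a\to b$ and $j$ are $b\to a$. Then
$$U^{ij}[\eta]=\frac1N\sum_{I,k}Y_{I,k},\qquad Y_{I,k}=\sum_{a\ne b}\chi_I^{ab}\,(1_{x_k=a}-1_{x_k=b})\,\eta_k .$$

Each step occupies two consecutive times. Call two sets of times *near* if they come within distance $r$. We use two principles.

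First, by Eq. (A1), bounded sets of times that are not near are independent up to a factor $1+O(N^{-K})$. All our sums have polynomially many terms, so we choose $K$ large and drop these errors. In particular, if $k$ is near no other time in a term, its factor can be replaced by
$$\pi_a\bar\eta_a-\pi_b\bar\eta_b\prec N^{-3/2}.\tag{A3}$$

Second, prescribed states at $l$ distinct times have probability $\prec N^{-l}$. In upper bounds we may therefore treat the $x_k$ as independent and uniform.

For independent uniform states, given their values on any bounded set $V$ of times, the following expected counts hold whenever $1/N\le\lambda\le1$.

(i) There are $O(\lambda^m)$ sets $I$ that avoid $V$ and lie on a prescribed pair of states. If two of the steps must be near, there are $O(\lambda^{m-1}/N)$.

To see this, list the steps in order. A step that immediately follows the previous one has one position and probability $1/N$. Any other step has probability $2/N^2$ and at most $T$ positions, or $O(1)$ positions if it is near the previous one.

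(ii) There are $O(1)$ sets $I$ that are near $V$ and lie on a single unspecified pair.

Indeed, one step has $O(1)$ positions and determines the pair. Each other step has $O(1)$ positions touching a revealed time, and its remaining positions contribute $O(\lambda)$.

(iii) There are $O(N\lambda)$ times $k$ at which $x_k$ lies in a prescribed pair.

*Cumulants.* We follow the counting method of [11,13]. A joint cumulant of $l$ variables $Y_{I,k}$ is negligible unless their indices can be ordered so that each is near an earlier one. It is bounded by a sum of products of absolute moments. Each product is an expectation over independent copies of the sequence, so the indices can be summed one at a time, last first.

The first index contributes $O(N^2\lambda^m\cdot N\lambda)$. A later index contributes $O(N\lambda)$ if its set $I$ is near the earlier times, by (ii) and (iii). Otherwise its $k$ has $O(1)$ positions and its pair must contain $x_k$, which gives $O(1+N\lambda^m)$. Hence the cumulant of order $l$ obeys
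$$\kappa_l(U^{ij}[\eta])\prec N^2\lambda^{m+l}.\tag{A4}$$
For $m=2$ this is $N^{(4-l)/3}$, which vanishes for $l\ge5$. The same count applies to $\eta_k=1/S_{x_k}-1\prec N^{-1/2}$ and gives
$$\operatorname{Var}U^{20}[1/S-1]\prec N^{-1/3}.\tag{A5}$$

For $m\ge3$ we sharpen the variance bound. Consider near indices $(I,k)$ and $(I',k')$. If $k'$ is near none of $I,I',k$, then Eq. (A3) gains a factor $N^{-1/2}$ over Eq. (A4). Otherwise the second index contributes only $O(1+N\lambda^m)=O(1)$. Thus
$$\operatorname{Var}U^{ij}[\eta]\prec N^{3/2}\lambda^{m+2}+N\lambda^{m+1}\prec N^{-1/6}\qquad(m\ge3).\tag{A6}$$

*Means.* Three kinds of terms are negligible in the mean of $U^{ij}[\eta]$.

- If two steps of $I$ are near, (i) and Eq. (A3) give a total $\prec\lambda^{m-1}(1+\lambda N^{1/2})$.
- If the steps are separated and $k$ is near one of them without being an endpoint, the total is $\prec\lambda^m$.
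- If the steps are separated and $k$ is an endpoint, we sum over the $2m$ endpoints first. This gives the factor $m(\bar\eta_a-\bar\eta_b)\prec N^{-1/2}$, and a total $\prec\lambda^mN^{1/2}$.

Each total is $\prec N^{-1/6}$. The remaining $(1+o(1))T^{m+1}/m!$ terms factorize, so
$$\mathbb E\,U^{ij}[\eta]=(1+o(1))\frac{N\lambda^{m+1}}{i!\,j!}\sum_a(N\pi_a\bar\eta_a-1)\Gamma_a^{ij}+o(1).$$
For $m\ge3$ this tends to zero, and Eq. (A6) gives $U^{ij}[\eta]=o_P(1)$. For $m=2$, Eq. (A2) gives
$$-\Delta\,\mathbb E\,U^{20}[1]\to s/2,\qquad -\Delta\,\mathbb E\,U^{20}[Nh]\to s .\tag{A7}$$

*Auxiliary bounds.* By (i) and (ii), $\operatorname{Var}D_a^{ij}\prec N\lambda^m$. Its mean is $\prec N\lambda^m|\Gamma_a^{ij}|+\lambda^{m-1}$, so $\mathbb E(D_a^{ij})^2\prec N^{1/3}$.

Next, $Nt_a=\sum_k1_{x_k=a}Nh_k$ has mean $(T+1)v_a/N$, and each of its cumulants is $\prec N\lambda$. Its central moment of order $2l$ is therefore $\prec(N\lambda)^l$.

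Finally, by (i), some pair carries seven steps with probability $\prec N^2\lambda^7\prec N^{-1/3}$. Hence, with probability tending to 1,
$$\sum_a(D_a^{ij})^2\prec N^{4/3},\qquad \max_a|t_a-\lambda|\prec N^{-2/3},\qquad \max_{a\ne b}(n_{ab}+n_{ba})\le6 .\tag{A8}$$

### 3. The timed record

Each $g_{nn'}$ in Eq. (6) is smooth on $[0,1]^2$. It is antisymmetric both in its arguments and in its indices. Its mixed second derivative thus vanishes at $(\lambda,\lambda)$. With $G_{nn'}(t)=g_{nn'}(t,\lambda)$, this gives
$$g_{nn'}(t,t')=G_{nn'}(t)-G_{nn'}(t')+O(|t-\lambda|^3+|t'-\lambda|^3).$$
Since $g_{00}=0$, at most $T$ pairs contribute. By Eq. (A8) their errors total $\prec N^{-1/3}$.

Newton's interpolation formula in $n,n'$ gives
$$G_{nn'}(t)=\sum_{i>j}\hat G_{ij}(t)\left[\binom ni\binom{n'}j-\binom nj\binom{n'}i\right],$$
where the $\hat G_{ij}$ are finite differences of the $G$'s. In particular $\hat G_{ij}(\lambda)=0$ and $\hat G_{20}=G_{20}-2G_{10}$. Therefore
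$$L=\sum_{i>j,\ i+j\le6}\ \sum_a\hat G_{ij}(t_a)D_a^{ij}+o_P(1).$$

Here $D_a^{10}=1_{a=x_0}-1_{a=x_T}$, so the term $(1,0)$ is negligible. In every other term, linearizing at $\lambda$ gives $\hat G_{ij}'(\lambda)U^{ij}[Nh]$. The error is $\prec N^{-4/3}\sum_a|D_a^{ij}|\prec N^{-1/6}$, by Eq. (A8) and the Cauchy–Schwarz inequality.

Only the term $(2,0)$ survives, and $\hat G'_{20}(\lambda)=-\Delta+O(\lambda)$ by Eq. (1). Writing $\Delta_N=-\hat G_{20}'(\lambda)$ and $U=U^{20}$, we obtain
$$L=-\Delta_NU[Nh]+o_P(1).\tag{A9}$$
Eqs. (A4) and (A7) and the Lemma now give $L\Rightarrow\mathcal N(s,2s)$.

Under $\mathbb P'$, $e^{-L}$ has mean 1, and so does its limit. Hence $e^{-L}$ is uniformly integrable. It follows that the reverse of any event of vanishing probability also has vanishing probability. This is Le Cam's contiguity argument [14].

### 4. Removing the holding times

Put $Z=\Delta_NF/N$ and split $Nh=1+(1/S-1)+(Nh-1/S)$. By Eqs. (A5), (A7) and (A9),
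$$L=Z+s/2+B+o_P(1),\qquad B=-\frac{\Delta_N}N\sum_k\frac{D^{20}_{x_k}}{S_{x_k}}\,(NS_{x_k}h_k-1).$$
Given $X$ and $x$, the last factors are independent centered unit exponentials. Their coefficients tend to zero uniformly, by Eq. (A8). By the central limit theorem, $B$ is conditionally close in law to $\mathcal N(0,\mathcal V)$, where
$$\mathcal V=\Delta_N^2N^{-2}\sum_an_a(D_a^{20})^2$$
depends only on $x$. Since $L$ is tight, $\mathcal V$ is tight, and then so is $Z$.

Let $\Lambda'$ be the log-odds of the untimed record under $\mathbb P'$. Then $e^{-\Lambda'}=\mathbb E'[e^{-L}\mid x]$. Apply the conditional limit to $e^{-L}$ truncated at a constant, and remove the truncation by uniform integrability. This yields
$$\Lambda'=Z+(s-\mathcal V)/2+o_P(1).$$
By contiguity the same relation holds at $\bar x$. Under reversal $\Lambda'$ and $Z$ are odd and $\mathcal V$ is even. Subtracting the two relations gives $\Lambda'=Z+o_P(1)$.

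A second use of the Lemma, with Eqs. (A4) and (A7), gives $\Lambda'\Rightarrow\mathcal N(s/2,s)$. Since $Z$ is tight and $\Delta_N\to\Delta>0$, we may replace $\Delta_N$ by $\Delta$.

For either start, $\mathbb P(x)/\mathbb P'(x)\to1$ in probability. By contiguity this also holds at $\bar x$. Thus $\Lambda=\Lambda'+o_P(1)$, and the same transfer applies to timed records. Eq. (2) now gives Eq. (5). The sign rule succeeds with limiting probability $\Pr(\mathcal N(s/2,s)>0)=\Phi(\sqrt s/2)$.

### 5. Other record lengths

For a stationary start, $\mathcal A_T$ is nondecreasing in $T$, because the observer may discard part of the record. Letting $c\to0$ and $c\to\infty$ gives the last two claims of Theorem 1. They transfer to the uniform start by A1. $\square$

For the Proposition, $N\lambda\ge N^\delta$. Separated pairs of steps contribute $(w+o(1))(N\lambda)^2/2$ to the conditional mean of $K_+$, and $(z+o(1))(N\lambda)^2/2$ to that of $K_-$. Near pairs contribute $\prec N\lambda$, by (i). Both variances are $\prec(N\lambda)^2$, by (i) and (ii). This proves the first two limits.

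Since $v_a\to1$ uniformly, the law of large numbers gives
$$\Sigma=\sum_{a,b}\frac{v_aX_{ab}}{N^2}\log\frac{v_aX_{ab}}{v_bX_{ba}}\to\Big\langle X_{12}\log\frac{X_{12}}{X_{21}}\Big\rangle=\frac{1+\gamma}{2\epsilon}=\log\frac wz ,$$
which is the value found in [1]. The third limit follows. $\square$

## Appendix B: Proof of Theorem 2

We take $\gamma=0$ until B4. The rows of $P$ are then independent, and each is exchangeable.

### 1. Coincidence probabilities

Let $p_l=\langle\sum_bP_{ab}^l\rangle$ and $\sigma^2=(\log N)/\theta$. Under size biasing, $\log X_{ab}$ has mean $\sigma^2/2$ and variance $\sigma^2$. Since $\theta>1/2$, for small $\delta>0$ the values above $N^{1-\delta}$ contribute $o(1)$ to $\langle X_{ab}\rangle$.

Bernstein's inequality for the truncated weights then gives $S_a\to1$ in probability, and $\Pr(S_a<1/2)\le e^{-c'N^\delta}$ for some $c'>0$. The same holds for $S'$, the sum $S_a$ with one term omitted.

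The omitted term $y=X_{ab}/N$ has density
$$\frac\nu N\,y^{-1-\alpha}e^{-(\log y)^2/2\sigma^2},\qquad \nu=\frac{N^{-J}}{\sigma\sqrt{2\pi}}.$$
Now $p_l=N\langle y^l/(y+S')^l\rangle$. Discard the event $S'<1/2$ and apply dominated convergence. For $l=2,3$,
$$p_l\sim\nu\int_0^\infty\frac{y^{l-1-\alpha}}{(1+y)^l}\,dy=\nu\,\frac{\Gamma(l-\alpha)\Gamma(\alpha)}{\Gamma(l)}.$$
Writing $p=p_2$, we have
$$p\to0,\qquad 1-p_3/p\to\alpha/2,\qquad T_*^3\sim2N^2/p.\tag{B1}$$

Call a step *new* if its transition has not occurred before, and a *repeat* otherwise. Under $\mathbb P$, given the past, the following rules hold.

- A new step is uniform on the states that have not yet followed the current state.
- A state with one previous exit repeats it with probability $p$.
- A state with two distinct exits repeats each with probability $(p-p_3)/(1-p)\sim\alpha p/2$.
- A state with three distinct exits repeats each with probability at most $p/(1-3p)$.
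- A state with two equal exits makes a new step with probability $1-p_3/p$.

### 2. The Poisson limit

Assume first that $c>0$, and put $\omega=T^2/2N$. Since $J<1/3$,
$$T/N\to0,\qquad p\omega T/N\to c^3,\qquad p\omega\to\infty,\qquad (T/N)^2=o(p).\tag{B2}$$

A *run* is a new step together with all the repeats that immediately follow it. It *meets* the states at which its steps arrive. We classify each run using the history before it.

A state is *marked* if it is an endpoint of a transition used more than once. A *double* is a transition used exactly twice, whose two endpoints have exactly two visits each and touch no other repeated transition. A repeat is *costly* unless it follows a double. Define three sets of states:

- $\mathcal C$ contains the states visited at least twice.
- $\mathcal B$ contains the marked states, the states with three visits, and the states of $\mathcal C$ joined by a past transition to another state of $\mathcal C$.
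- $\mathcal D$ contains $x_0$, the current state, the states with four visits, and the marked states not on a double.

A run is *exceptional* if it meets $\mathcal D$, or meets $\mathcal B$ and has a costly step, or meets $\mathcal C$ and has at least two costly steps. We stop at the first exceptional run. Until then no step $a\to a$ occurs.

A run that avoids $\mathcal D$ but meets a state twice follows a cycle of past transitions. Such a cycle meets $\mathcal C$. It contains either two costly steps, or a costly step and a double, so the run is exceptional. Consequently no state has more than four visits before we stop.

The definitions leave the following types of non-exceptional run:

(a) no repeat, arriving at an unmarked state;

(b) one or more repeats, meeting only once-visited states;

(c) no repeat, arriving at the destination of a double;

(d) no repeat, arriving at the origin of a double;

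(e) one repeat, along a double;

(f) one repeat, from a once-visited state to a twice-visited state outside $\mathcal B$;

(g) one repeat, from a twice-visited state outside $\mathcal B$ to a once-visited state.

Call types (c)–(g) *incidents*. We also stop if their number reaches $p\omega$.

Cut a run at its first arrival in $\mathcal D$ or its first return to one of its own states. If a run is exceptional, so is its cut version. For any set $\mathcal E$ determined by the past and any fixed $j$,
$$\Pr(\text{cut run meets }\mathcal E\text{ and has at least }j\text{ costly steps}\mid\text{past})=O(p^j|\mathcal E|/N).\tag{B3}$$
Indeed, doubles are vertex-disjoint, so a path with $i$ costly steps has at most $2i+1$ repeats. Degrees are bounded, so at most $C^{i+1}|\mathcal E|$ such paths meet $\mathcal E$, for a constant $C$. Each costly step leaves a state with at most three previous exits, all distinct. Each path therefore has probability at most $(2p)^i/(N-4)$. Summing over $i\ge j$ gives Eq. (B3).

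We use a standard martingale estimate. If the conditional means of nonnegative increments sum to $O_P(b_N)$, then so do the increments. For indicators, the two sums differ by $O_P(\sqrt{b_N})$, uniformly in time. For runs beginning before time $T$, and until we stop, this gives the following bounds in turn.

1. There are $O_P(\omega)$ new steps onto visited states. A run of type (b) with at least $j$ repeats has probability at most $p^jT/(N-4)$. Such runs contain $O_P(p\omega)$ repeats in all, and those with two or more repeats contain $O_P(p^2\omega)$. Thus $|\mathcal C|=O_P(\omega)$, and $O_P(p\omega)$ states are marked.

2. By Eq. (B3), an incident has probability $O_P(p\omega/N)$ per run. There are therefore $O_P(1)$ incidents.

3. By Eq. (B3), $O_P(\omega T/N)$ states reach three visits. Applying it again, $O_P(\omega T^2/N^2)$ reach four.

4. A transition within $\mathcal C$ arises from a repeat, from a new step onto a neighbor of $\mathcal C$, or from a new step from $\mathcal C$ onto a visited state. There are $O_P(p\omega+\omega T/N)$ such transitions.

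A run of type (b) with one repeat creates a double, and only an incident can destroy it. With Eq. (B2), we conclude that $|\mathcal D|=o_P(p\omega)$ and $|\mathcal B|=o_P(\omega)$. By Eq. (B3), an exceptional run has conditional probability
$$O\big((|\mathcal D|+p|\mathcal B|+p^2|\mathcal C|)/N\big)=o_P(1/T),$$
uniformly in time. With probability tending to 1 we never stop.

At time $uT$, with $0\le u\le1$, there have been $uT+o_P(T)$ runs. The same estimate counts the once-visited states and the transitions between them. Summing conditional probabilities gives $(u^2+o_P(1))\omega$ twice-visited states and $(u^2+o_P(1))p\omega$ doubles, uniformly in $u$.

A twice-visited state outside $\mathcal B\cup\mathcal D$ has two predecessors and two successors, all once-visited. The rules in B1 then give these probabilities per run, up to $o_P(1/T)$:

| Type | (c) | (d) | (f) | (g) |
|---|---|---|---|---|
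| Probability, in units of $u^2p\omega/N$ | $1$ | $\alpha/2$ | $2$ | $\alpha$ |

Let $\xi_+$ count types (c) and (f), and let $\xi_-$ count types (d) and (g). Since $\int_0^13u^2\,du=1$, their conditional probabilities sum to $c^3+o_P(1)$ and $\alpha c^3/2+o_P(1)$.

We now use the Poisson theorem for dependent events [15]. If the conditional probabilities of adapted events have maximum tending to 0 and sum tending to a constant, both in probability, then the count is asymptotically Poisson with that mean. Apply it after thinning the two kinds of event with arbitrary retention probabilities. The probability of no retained event is the joint generating function, so $\xi_+$ and $\xi_-$ converge to independent Poisson variables.

Finally, $x_T$ is a first visit with probability tending to 1. Otherwise, barring an exceptional run, either the last step is a costly repeat, or one of the last two steps is a new step onto a visited state. These events have probability $O(p+T/N)$.

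For $c=0$, view the record as the beginning of one of length $\lceil T_*\rceil$. With probability tending to 1 it contains no exceptional run and no incident, and it ends at a first visit.

### 3. The likelihood ratio

Let $\psi(l_1,\dots,l_j)=\langle P_{11}^{l_1}\cdots P_{1j}^{l_j}\rangle$. Let $\mathrm{out}_a$ and $\mathrm{in}_a$ list the nonzero counts $n_{ab}$ and $n_{ba}$. Independence and exchangeability give
$$e^{\Lambda}=\prod_a\frac{\psi(\mathrm{out}_a)}{\psi(\mathrm{in}_a)} .$$

Work on the event found in B2. The states $x_0$ and $x_T$ are visited once, and their factors cancel. At every other state the two lists have the same total. We may therefore replace $\psi$ by its ratio $\rho$ to the value $\psi(1,\dots,1)$ with that total.

Every marked state has at most three visits. A transition used three times contributes $\rho(3)$ to both numerator and denominator, and contributes zero to $F$.

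A transition used twice contributes $\rho(2)$ or $\rho(2,1)$ to the numerator, according as its origin has two or three visits. Its destination contributes in the same way to the denominator. Exactly $\xi_+$ of these destinations and $\xi_-$ of these origins have three visits. Hence $F=\xi_+-\xi_-$ and
$$\Lambda=F\log\frac{\rho(2)}{\rho(2,1)},\qquad \frac{\rho(2)}{\rho(2,1)}=\frac{(N-1)\,p\,(1-3p+2p_3)}{(N-2)(1-p)(p-p_3)}\to\frac2\alpha .$$
This proves Eq. (9) for $\gamma=0$. Since $\Lambda$ and $F$ have the same sign with probability tending to 1, the accuracy statements follow.

### 4. Correlated weights

Give each ordered pair $(a,b)$ a Poisson clock of rate $X_{ab}$. Read the successive exits from $a$ from the order in which its clocks ring. This constructs the chain.

Restrict the clocks to $[0,\ell]$, where $\ell=N^{\delta-1}$ and $\delta>0$ is small. By B1, with probability tending to 1 all $S_a\ge1/2$, and every state has at least four rings in this interval. By B2, these rings suffice to generate the record at $\gamma=0$.

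Average over the weights and consider the two restricted clocks of one unordered pair. Their marginal laws do not depend on $\gamma$. Both ring with probability at most $\ell^2z$, or at most $\ell^2$ when $\gamma=0$. A joint law is determined by its marginals and its restriction to the event that both ring. The joint laws at $\gamma$ and at 0 therefore differ by $O(\ell^2(1+z))$ in total variation.

Couple them optimally, independently over pairs, and use identical diagonal clocks. Run the $\gamma=0$ chain, revealing all pairs at a state on its first visit. At most $(T+1)N$ pairs are revealed, and each newly revealed pair is independent of what has been seen. The two records differ with probability at most
$$O\big(N^{2\delta}(1+z)T_*/N\big)+o(1).$$
Here $z=N^{-\gamma/\theta}$ and $T_*/N=N^{-(1-J)/3+o(1)}$. The bound vanishes for small $\delta$ when $\gamma>-\theta(1-J)/3$.

This proves the total variation claim, and it transfers the law of $F$ and the accuracy statements. In the limit law of Eq. (9), $e^{-\Lambda}$ has mean 1. The contiguity argument of A3 and A4 therefore transfers the formula for $\Lambda$ as well. $\square$
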